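\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{Stable Fixed Points of Generalized Belief Propagation Need Not Be Minima: The Parity of the Morse Index Is the Only Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed points of Generalized Belief Propagation on a poset of regions are the critical points of the generalized Bethe (Kikuchi) free energy. On factor graphs, Heskes proved that the stable ones are local minima. We show that this fails once chains of length 2 are allowed, and we determine what replaces it. On every poset, a nondegenerate critical point of odd Morse index is unstable. Conversely, every nondegenerate critical point of even index becomes stable after an enlargement of the model that changes the free energy arbitrarily little. In particular, there are binary models whose only stable fixed point, for every damping, is a saddle. This saddle loses its stability under a deformation retraction that preserves all critical points. We also construct a different extension of Belief Propagation to intersection-closed posets. Its Jacobian is a non-backtracking operator, tied to the Kikuchi Hessian by an Ihara--Bass formula, and its stable fixed points are always local minima.
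\end{abstract}

\section{Introduction}

Approximate inference on a poset of regions asks for a minimum of the generalized Bethe free energy. In practice one runs Generalized Belief Propagation (GBP), whose fixed points are the critical points of this function \cite{YFW}. For factor graphs, a theorem of Heskes \cite{Heskes} closes the gap between the two problems: a stable fixed point of Belief Propagation is a local minimum. Watanabe and Fukumizu \cite{WF09,WF11} explained this by an Ihara--Bass formula, which relates the Hessian of the free energy to the Jacobian of the algorithm.

Much less is known for posets with longer chains, which are the reason for using GBP. Double-loop methods \cite{Yuille,HAK} decrease the free energy by design, but they do not tell us what GBP converges to. Peltre \cite{PeltrePhD,Peltre} described the singular beliefs, across which equilibria lose stability. We know of no earlier proof or refutation of Heskes's theorem for GBP. Schmidhuber and Hastings \cite{SH} recently raised the question of an Ihara--Bass formula for the Kikuchi Hessian.

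Our starting point is the work of Sergeant-Perthuis and Boitel \cite{SPB}. They show, for chains of length at most 1, that retracting linear and colinear points preserves the critical points of the free energy. We apply these two moves in reverse and look at the algorithm. Inserting a linear point leaves the free energy unchanged, but it delays the messages that cross it, and in one direction only. Such delays suffice to build a linear feedback controller out of regions.

In this article we use that observation to show that the parity of the Morse index is the only robust constraint that the free energy places on the stability of GBP (Theorem~\ref{main}). Critical points of odd index are always unstable. Any chosen critical point of even index can be made stable, while any finite set of others is made unstable. The models that do this are designed for the purpose, and we make no claim about the usual lattice approximations. We also show that the failure belongs to the update rule and can be avoided: a different local rule with the same fixed points satisfies both Heskes's theorem and an Ihara--Bass formula, for chains of any length (Theorem~\ref{nb}).

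Several ideas are borrowed. The description of GBP by the operators $\delta$ and $\zeta$ is Peltre's. Feedback that vanishes at equilibrium is due to Pyragas \cite{Pyragas}, and parity obstructions to stabilization are classical in control theory \cite{YBL,Ushio}. The deformation argument in the proof of Theorem~\ref{nb} is that of \cite{WF09}.

\section{The Bethe Free Energy and the Stability of Generalized Belief Propagation}

\subsection{Posets of regions and their free energy}

Let $I$ be a finite set, and for $i\in I$ let $E_i$ be a finite set with at least two elements. Let $\A$ be a family of nonempty subsets of $I$, called regions and ordered by inclusion. Put $E_a=\prod_{i\in a}E_i$. We call $\A$ a \emph{factor graph} if it consists of the singletons and of larger sets none of which contains another.

A model on $\A$ is a family of factors $\psi_a:E_a\to\R_{>0}$, with Hamiltonians $H_a=-\sum_{b\le a}\ln\psi_b$. The counting numbers $c(a)$ are determined by $\sum_{a\ge b}c(a)=1$ for all $b\in\A$. For a measure $Q_a$ on $E_a$ and $b\le a$, write $Q_{a|b}$ for its marginal on $E_b$. Let $\LL(\A)^\circ$ be the set of families of strictly positive probability distributions with $Q_{a|b}=Q_b$ whenever $b\le a$. With $S$ the Shannon entropy, the generalized Bethe free energy is
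\[
BT_{\A}(Q)=\sum_a c(a)\bigl(\E_{Q_a}[H_a]-S(Q_a)\bigr)
=-\sum_a\E_{Q_a}[\ln\psi_a]-\sum_a c(a)S(Q_a).
\]
Critical points are taken in $\LL(\A)^\circ$. The \emph{index} of a critical point is the number of negative eigenvalues of its Hessian.

Let $V_a$ be the space of functions on $E_a$ modulo constants, so that $V_b\subseteq V_a$ for $b\le a$. On $C=\bigoplus_aV_a$ define
\[
(\zeta v)_a=\sum_{b\le a}v_b .
\]
This operator is unipotent, so $\det\zeta=1$. The tangent space $T\LL$ of $\LL(\A)^\circ$ consists of the consistent families $\nu$ of signed measures of mass zero. It is a subspace of the dual of $C$. Writing $\varphi=\zeta v$ and using the definition of $c$ gives
\begin{equation}\label{pairing}
\sum_ac(a)\,\nu_a(\varphi_a)=\nu(\zeta^{-1}\varphi)
\qquad(\nu\in T\LL,\ \varphi\in C).
\end{equation}

\subsection{The algorithm and its fixed points}

Fix a set of arrows $a\to b$, with $b<a$, that contains all covering pairs. The \emph{parent-to-child rule} uses only the covering pairs \cite{YFW}. The \emph{all-pairs rule} uses every pair \cite{PeltrePhD,SPB}. For log-messages $M_{a\to b}\in V_b$ put
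\[
(\delta M)_b=\sum_{a\to b}M_{a\to b}-\sum_{b\to d}M_{b\to d},
\qquad
q_a\propto\exp\bigl(-H_a+(\zeta\delta M)_a\bigr).
\]
Thus the belief $q_a$ collects the messages that enter $\{b:b\le a\}$ from outside. With damping $\varepsilon\in(0,1]$, GBP is the simultaneous update
\begin{equation}\label{gbp}
M_{a\to b}\longleftarrow M_{a\to b}+\varepsilon\,\Phi_{a\to b},
\qquad \Phi_{a\to b}=\ln\frac{q_{a|b}}{q_b}.
\end{equation}

Beliefs depend only on $w=\delta M$, so we regard GBP as the map $w\mapsto w+\varepsilon\,\delta\Phi$ on the \emph{state space} $W=\operatorname{im}\delta$. For any family of measures $p$,
\begin{equation}\label{adjoint}
\sum_ap_a\bigl((\delta M)_a\bigr)=\sum_{a\to b}(p_b-p_{a|b})(M_{a\to b}).
\end{equation}
Hence $W$ is the annihilator of $T\LL$.

\begin{prop}[\cite{YFW,PeltrePhD}]\label{fixed}
The map $w\mapsto q$ is a bijection from the fixed points of GBP to the critical points of $BT_\A$.
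\end{prop}

\begin{proof}
By \eqref{pairing}, a point $Q\in\LL(\A)^\circ$ is critical if and only if $\zeta^{-1}(H+\ln Q)\in W$. This says that $Q$ is the belief of a state, which is then unique. A state with consistent beliefs is fixed.

Conversely, at a fixed state each function $(\delta\Phi)_a$ is constant. So the two sides of \eqref{adjoint}, with $M=\Phi$, do not depend on the family of probability measures $p$. Uniform measures give $0$. Taking $p=q$ gives $-\sum_{a\to b}\bigl(\KL(q_{a|b}\|q_b)+\KL(q_b\|q_{a|b})\bigr)$. Therefore $q$ is consistent.
\end{proof}

\begin{defn}
A fixed point is \emph{stable} if the spectral radius of the Jacobian is less than $1$, and \emph{unstable} if it is greater than $1$.
\end{defn}

Damping replaces each eigenvalue $z$ of the undamped Jacobian by $1-\varepsilon+\varepsilon z$. A point that is stable without damping is therefore stable for every $\varepsilon$. An eigenvalue with $\operatorname{Re}z>1$ makes the point unstable for every $\varepsilon$.

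\subsection{The Jacobian and the Hessian}

Let $Q$ be a critical point, and give $V_a$ the inner product $\Cov_{Q_a}$. Define
\[
(D\varphi)_{a\to b}=\E_{Q_a}[\varphi_a\mid x_b]-\varphi_b,\qquad L=D^*D,\qquad T=\ker D.
\]
Then $\delta=-D^*$, so $C=T\oplus W$ is an orthogonal decomposition and $L$ is positive definite on $W$. Let $\Pi$ be the orthogonal projection onto $W$.

The map $\nu_a=(\varphi_a-\E_{Q_a}\varphi_a)Q_a$ identifies $T$ with $T\LL$. It turns the Hessian of $BT_\A$ into the form $\sum_ac(a)\Cov_{Q_a}(\varphi_a,\varphi'_a)$. By \eqref{pairing}, the associated operator is
\begin{equation}\label{hess}
\Hess=(1-\Pi)\,\zeta^{-1}|_T .
\end{equation}

\begin{prop}\label{parity}
The Jacobian of GBP at $Q$ is $1-\varepsilon L\zeta|_W$, and
\[
\det(L\zeta|_W)=\det(L|_W)\,\det\Hess .
\]
In particular, a nondegenerate critical point of odd index is unstable, for every choice of arrows and every damping.
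\end{prop}

\begin{proof}
The derivative of $\Phi$ with respect to the log-beliefs is $D$, which gives the Jacobian. We have $L\zeta|_W=(L|_W)(\Pi\zeta|_W)$. Jacobi's identity for complementary minors gives
\[
\det(\Pi\zeta|_W)=\det\zeta\cdot\det\bigl((1-\Pi)\zeta^{-1}|_T\bigr)=\det\Hess .
\]
If the index is odd, the real operator $L\zeta|_W$ has negative determinant, and hence a negative eigenvalue.
\end{proof}

\section{Critical Points and Stability under the Attachment of Wires}\label{wires}

Throughout this section GBP means the parent-to-child rule.

\subsection{Plain and slow wires}

\begin{defn}[Wire]
Let $a,a'\in\A$, possibly equal. Let $f:E_a\to\R$, $g:E_{a'}\to\R$, $r\ge2$, and let $N$ be a large integer. A \emph{plain wire} with data $(a,a',f,g,r)$ has new variables $y_1,\dots,y_r\in\{\pm1\}$. Its regions are the singletons $\{y_j\}$, with factor $1$, and
\[
a\cup\{y_1\},\qquad \{y_j,y_{j+1}\}\ \ (1\le j<r),\qquad a'\cup\{y_r\},
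\]
with respective factors
\[
1+N^{-1/2}f(x_a)\,y_1,\qquad 1+\tfrac12y_jy_{j+1},\qquad 1+2^{r-1}N^{-1/2}g(x_{a'})\,y_r .
\]
A \emph{slow wire} has two more binary variables $s,s'$, on which no factor depends. The region $\{y_1,y_2\}$ is enlarged to $\{y_1,y_2,s\}$, and the regions $\{y_2,s\}$ and $\{y_2,s,s'\}$ are added with factor $1$.
\end{defn}

\begin{defn}[Feedback]
A \emph{feedback} is a finite list of data $(a,a',f,g,r)$. The model $\A_N$ is obtained from $\A$ by attaching, for each item of the list, $N$ plain wires with data $(a,a',f,g,r)$ and $N$ slow wires with data $(a,a',f,-g,r)$. Each wire has its own variables. The model $\A_N^0$ is obtained from $\A_N$ by deleting all regions $\{y_2,s,s'\}$ and $\{y_2,s\}$.
\end{defn}

The region $\{y_2,s,s'\}$ covers exactly one region, so it is a colinear point. Once it is deleted, $\{y_2,s\}$ is covered by exactly one region, so it is a linear point. Hence $\A_N^0$ is a deformation retract of $\A_N$ \cite{Stong,SPB}.

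If the chains of $\A$ have length at most $n$, those of $\A_N$ have length at most $\max(2,n+1)$. If $\A$ consists of the nonempty intersections of its maximal regions, as in the cluster variation method, then so does $\A_N$. This is the only purpose of the regions $\{y_2,s,s'\}$.

\subsection{The effect on the free energy}

\begin{prop}\label{energy}
On each fibre of the restriction map $\LL(\A_N)^\circ\to\LL(\A)^\circ$, the function $BT_{\A_N}$ has exactly one critical point, which is a nondegenerate minimum. Let $F_N(Q)$ be its value there. Up to additive constants, $F_N\to BT_\A$ with all derivatives on compact subsets of $\LL(\A)^\circ$. The same holds for $\A_N^0$, with the same function $F_N$.
\end{prop}

\begin{proof}
In $\A_N$, the maximal regions of a wire have counting number $1$ and its other regions have counting number $-1$. The number $c(a)$ of an old region drops by one for each wire end attached to $a$. Hence $BT_{\A_N}$ is $BT_\A$ plus one term for each wire.

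Treat the two ends of a wire as separate variables $x\in E_a$ and $x'\in E_{a'}$. The regions of the wire then form a junction tree. Their marginals are those of a unique distribution $p$ that factorizes over this tree, and the term of the wire is
\[
-S(p)-\E_p\Bigl[\sum\ln\psi\Bigr]+S(Q_a)+S(Q_{a'}),
\]
where the sum runs over the factors of the wire. As a function of the marginals, $-S(p)$ is the Legendre transform of the log-partition function of an exponential family. Its Hessian is therefore positive definite \cite{WJ}.

With $Q_a$ and $Q_{a'}$ fixed, the minimizer is the product of the factors, rescaled by positive functions of $x$ and of $x'$. Summing that product over the new variables gives a constant times $1+f(x)g(x')/N$. Up to a constant, the minimum is thus
\[
\min_\pi\Bigl\{\KL(\pi\|Q_a\otimes Q_{a'})-\E_\pi\ln\bigl(1+\tfrac1N fg\bigr)\Bigr\},
\]
where $\pi$ runs over the couplings of $Q_a$ and $Q_{a'}$. By the implicit function theorem, this is a smooth function of $(1/N,Q)$ near $1/N=0$. It equals
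\begin{equation}\label{onewire}
-\tfrac1N\,\E_{Q_a}[f]\,\E_{Q_{a'}}[g]+O(N^{-2}).
\end{equation}
The first-order terms of the plain and slow wires cancel, and there are $O(N)$ wires. The argument for $\A_N^0$ is identical.
\end{proof}

The critical points of $BT_{\A_N}$ and of $BT_{\A^0_N}$ therefore correspond to those of $F_N$. Taking Schur complements shows that the correspondence preserves index and nondegeneracy. In particular, a nondegenerate critical point $Q$ of $BT_\A$ has, for large $N$, a unique \emph{continuation} $Q^{(N)}$. This is a nondegenerate critical point of $BT_{\A_N}$, of the same index, whose restriction to $\A$ tends to $Q$.

\subsection{The effect on the Jacobian}

For an item $(a,a',f,g,r)$, let $g\otimes f$ be the operator on $C$ that sends $\varphi$ to the field equal to $\Cov_{Q_a}(f,\varphi_a)\,g$ at $a'$ and to zero elsewhere. Define
\begin{align}
K_Q(u)&=\sum_{\text{items}}u^{r+1}(1-u)\;g\otimes f,\label{K}\\
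G_Q(u)&=\bigl(\zeta^{-1}-K_Q(u)\bigr)(1-u\Pi)+uL.\label{G}
\end{align}

\begin{prop}\label{spectrum}
Let $Q$ be a nondegenerate critical point of $BT_\A$.
\begin{enumerate}
\item If $G_Q(u)$ is invertible for all $|u|\le1$, then for large $N$ the point $Q^{(N)}$ is stable for every damping.
\item If $\det G_Q(u)=0$ for some $u$ with $\operatorname{Re}(1/u)>1$, then for large $N$ it is unstable for every damping.
\end{enumerate}
Both statements hold for $\A_N^0$, with $K_Q$ replaced by $0$.
\end{prop}

\begin{proof}
It suffices to study the undamped rule.

\emph{First part: transmission along a wire.}
The regions covered by any one region of a wire are pairwise disjoint. Reading $\delta M$ from the top down therefore recovers every message sent by a region of a wire. So a state of $\A_N$ consists of a state $w\in W$ together with these messages. We write $m=e^M$.

For $e=a\cup\{y_1\}$ we have $q_e\propto\psi_e\,(q_a/m_{e\to a})(q_{y_1}/m_{e\to y_1})$. Call the normalization of $q_a/m_{e\to a}$ the \emph{cavity distribution} at this end, and let $\alpha$ be the mean of $f$ under it. One update produces the message $1+N^{-1/2}\alpha y_1$ into $y_1$. In a plain wire each further update moves this message to the next $y_j$ and halves its coefficient. After $r+1$ updates the message into $a'$ is $1+\alpha g/N$. In the same way, the cavity mean $\beta$ of $g$ at the other end produces the message $1+\beta f/N$ into $a$ after $r+1$ updates.

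In a slow wire, the message sent by $\{y_2,s,s'\}$ is constant after one update. The forward message passes through $\{y_2,s\}$ before it reaches $y_2$, which takes one more update. The backward message into $y_2$ enters the belief of $\{y_1,y_2,s\}$ directly. So the backward delay is always $r+1$, while the forward delay $\ell$ is $r+1$ for a plain wire and $r+2$ for a slow one. In $\A_N^0$ all delays are $r+1$.

At a fixed point, given $q_a$ and $q_{a'}$, the pair $(\alpha,\beta)$ is bounded and is fixed by a map with Lipschitz constant $O(1/N)$. It is therefore the same for the $N$ copies of a wire.

\emph{Second part: the eigenvalue equations.}
Consider an eigenvector with eigenvalue $1/u$, where $0<|u|\le1$. Let $\varphi\in C$ be its variation of the log-beliefs on $\A$, and $\dot w$ its variation of $w$. Let $\dot\alpha,\dot\beta$ be the variations of the coefficients of the messages arriving at $a'$ and $a$. By the first part, $\dot\alpha$ and $\dot\beta$ determine the variations of all messages of the wire. The eigenvalue equations are
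\begin{align*}
(1-u)\dot w&=-uL_N\varphi,\\
\zeta^{-1}\varphi&=\dot w+\sum_{\text{wires}}\Bigl(\Bigl[\frac{\dot\alpha\,g}{N+\alpha g}\Bigr]_{a'}+\Bigl[\frac{\dot\beta f}{N+\beta f}\Bigr]_{a}\Bigr),\\
\dot\alpha&=u^{\ell}\Cov\Bigl(f,\ \varphi_a-\frac{\dot\beta f}{N+\beta f}\Bigr),\qquad
\dot\beta=u^{r+1}\Cov\Bigl(g,\ \varphi_{a'}-\frac{\dot\alpha\,g}{N+\alpha g}\Bigr).
\end{align*}
Here $[\,\cdot\,]_a$ is a field supported at $a$, the covariances are taken under the cavity distributions, and $g$ stands for $-g$ in a slow wire. The operator $L_N$ is $L$ computed at the restriction of $Q^{(N)}$.

If $\varphi=0$, the last line forces $\dot\alpha=\dot\beta=0$ for large $N$, and then $\dot w=0$. So every nonzero solution has $\varphi\ne0$. Averaging over the copies of each wire then gives a nonzero solution in which all copies agree. Such solutions satisfy a square linear system whose size does not depend on $N$. Let $p_N(u)$ be its determinant. For $0<|u|\le1$ and large $N$, the number $1/u$ is an eigenvalue if and only if $p_N(u)=0$.

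\emph{Third part: the limit.}
The coefficients of the system converge, so $p_N$ converges locally uniformly to a polynomial $p$, and $p(0)\neq0$. In the limit the backward contributions of the plain and slow wires cancel, and the forward contributions add up to $K_Q(u)\varphi$. The limit system is
\begin{equation}\label{limit}
(1-u)\dot w=-uL\varphi,\qquad \bigl(\zeta^{-1}-K_Q(u)\bigr)\varphi=\dot w\in W.
\end{equation}
For $u=1$ it says that $\varphi\in T$ and $\zeta^{-1}\varphi\in W$. By \eqref{hess} and nondegeneracy, $\varphi=0$. For $u\neq1$, substitute $\varphi=(1-u\Pi)\xi$. Then $\dot w=-uL\xi$, and \eqref{limit} becomes $G_Q(u)\xi=0$.

In case 1, $p$ has no zero in the closed unit disc, so neither has $p_N$ for large $N$. Case 2 follows from Hurwitz's theorem.
\end{proof}

\subsection{The choice of the feedback}

\begin{lem}\label{interp}
Let $G(u)$ be a square real matrix polynomial with $\det G(0)>0$ and $\det G(1)>0$, and let $k\ge1$. There is a real matrix polynomial $P\equiv G \pmod{u^k(1-u)^k}$ that is invertible for all complex $|u|\le1$.
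\end{lem}

\begin{proof}
Let $\Lambda=\R[u]/(u^k(1-u)^k)$. Evaluation at $0$ and $1$ maps the Lie group $GL_n(\Lambda)$ onto $GL_n(\R)^2$, and its kernel is an affine space. So the class of $G$ lies in the identity component, and it is a finite product of exponentials. Lift the exponents to real matrix polynomials $X_j$. The entire function $\prod_j\exp X_j(u)$ is invertible everywhere. It equals $G+u^k(1-u)^kF$, with $F$ entire and real on $\R$. Replace $F$ by a Taylor polynomial of high degree.
\end{proof}

\begin{prop}\label{design}
Let $Q$ be a nondegenerate critical point of even index, and let $\mathcal Q$ be a finite set of other critical points. There is a feedback for which $G_Q$ is invertible on the closed unit disc, and for which each $\det G_{Q'}$, $Q'\in\mathcal Q$, has a zero $u$ with $\operatorname{Re}(1/u)>1$.
\end{prop}

\begin{proof}
\emph{First part: the point $Q$.}
Let $G_0(u)=\zeta^{-1}(1-u\Pi)+uL$. Then $\det G_0(0)=1$. The operator $G_0(1)$ is block triangular with respect to $T\oplus W$, with diagonal blocks $\Hess$ and $L|_W$. Since the index is even, $\det G_0(1)>0$. By Lemma~\ref{interp} there is a $P\equiv G_0\pmod{u^3(1-u)^2}$ that is invertible on the closed disc. For any such $P$, put
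\begin{equation}\label{solveK}
K=(G_0-P)(1-u\Pi)^{-1}=(G_0-P)\Bigl(1+\frac{u}{1-u}\Pi\Bigr).
\end{equation}
This is a real polynomial divisible by $u^3(1-u)$. The operators $g\otimes f$ span all operators on $C$, so $K=K_Q$ for some feedback. For that feedback, $G_Q=P$.

\emph{Second part: the other points.}
For $Q'\in\mathcal Q$ define a block diagonal operator $d$ on $C$ by $\Cov_{Q'_a}(f,\varphi)=\Cov_{Q_a}(f,d\varphi)$. Then $K_{Q'}=K_Q\,d$.

We claim that $d$ is not a scalar $\lambda$. Otherwise, testing on indicator functions gives $Q'_a(x)Q'_a(x')=\lambda Q_a(x)Q_a(x')$ for all $x\ne x'$. When $|E_a|\ge3$, this forces $Q'_a=Q_a$. A maximal region with two states is an isolated singleton, on which all critical points agree. So $Q'=Q$, a contradiction.

Choose $v\in C$ that is not an eigenvector of any of the finitely many operators $d$. Choose a linear form $\omega$ that vanishes on $v$ but on none of the vectors $dv$. The operator $Y=v\,\omega$ is nilpotent of rank one, and $\tr(Yd)\neq0$ for each $d$. In \eqref{solveK}, replace $P$ by
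\[
P_\kappa=P\,\bigl(1+\kappa\,u^3(1-u)^2\,Y\bigr),\qquad\kappa>0 .
\]
It satisfies the same congruence as $P$ and has the same determinant, so the first part still applies.

The resulting change in $G_{Q'}(u)$ is $\kappa$ times a matrix polynomial of rank at most one, of the form $u^3\zeta^{-1}Yd+O(u^4)$. Since $G_{Q'}(0)=\zeta^{-1}$, we obtain
\[
\det G_{Q'}(u)=h_0(u)+\kappa\,h_1(u),\qquad h_0(0)=1,\quad h_1(u)=\tr(Yd)\,u^3+O(u^4),
\]
with $h_0$ and $h_1$ independent of $\kappa$. Put $u=\kappa^{-1/3}t$. As $\kappa\to\infty$, the determinant tends locally uniformly to $1+\tr(Yd)\,t^3$. This cubic has a root with $\operatorname{Re}(1/t)>0$. By Hurwitz's theorem, for large $\kappa$ each $\det G_{Q'}$ has a zero with $\operatorname{Re}(1/u)>1$.
\end{proof}

\section{A Non-Backtracking Algorithm Whose Stable Fixed Points Are Minima}

In this section we assume that whenever two regions lie in a common region, their intersection is empty or is a region. This holds for factor graphs and for all cluster variation posets. Let $V_{<b}=\sum_{b'<b}V_{b'}\subseteq V_b$.

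\begin{lem}\label{direct}
For each $b$, let $Z_b$ be any complement of $V_{<b}$ in $V_b$. Then $V_a=\bigoplus_{b\le a}Z_b$ for every $a$.
\end{lem}

\begin{proof}
By induction, the spaces $Z_b$ with $b\le a$ span $V_a$. Write $V_a=\bigoplus_{\emptyset\ne J\subseteq a}U_J$, where $U_J$ is the tensor product over $i\in J$ of the spaces of functions of sum zero on $E_i$. Each $J$ lies in a smallest region $\bar J\le a$. For $b\le a$ we have $V_{<b}=\bigoplus_{\bar J<b}U_J$. So $\dim Z_b=\sum_{\bar J=b}\dim U_J$, and these dimensions add up to $\dim V_a$.
\end{proof}

The following rule compares the marginals on $b$ only through the part of their logarithms that no smaller region accounts for. Coordinates of this kind appear in multivariate logistic models \cite{GM}, and an update weighted by counting numbers appears in \cite{Peltre}.

\begin{defn}[Non-backtracking rule]
A state is a field $\varphi\in\zeta W$, with beliefs $q_a\propto\exp(-H_a+\varphi_a)$. Let $Z_b$ be the orthogonal complement of $V_{<b}$ in $V_b$ for $\Cov_{q_b}$, and let $\rho_b$ be the orthogonal projection onto it. The update is
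\begin{equation}\label{nbrule}
\varphi_a\longleftarrow\varphi_a+\varepsilon\sum_{b\le a}\rho_b\Bigl(\,\sum_{a'\ge b}c(a')\ln q_{a'|b}-\ln q_{a|b}\Bigr).
\end{equation}
\end{defn}

For each $b$, the brackets in \eqref{nbrule} sum to zero over $a\ge b$ with weights $c(a)$. By \eqref{pairing}, the update therefore preserves $\zeta W$. On a factor graph it adds $\varepsilon\sum_{a\ni i}\Phi_{a\to i}$ to $\varphi_i$, and $\varepsilon\sum_{i\in a}\sum_{a'\ni i,\,a'\neq a}\Phi_{a'\to i}$ to $\varphi_a$. So on factor graphs it is ordinary Belief Propagation.

Fix a critical point $Q$, and take the spaces $Z_b$ defined by $Q$. By Lemma~\ref{direct}, $C$ is a direct sum of copies of $Z_b$ indexed by the pairs $b\le a$; write $\varphi_a=\sum_{b\le a}\varphi_{a,b}$. Let $Z=\bigoplus_bZ_b$. Define $\iota:Z\to C$, $\sigma:C\to Z$ and $R:C\to C$ by
\[
(\iota\theta)_{a,b}=\theta_b,\qquad
(\sigma\varphi)_b=\sum_{a\ge b}c(a)\varphi_{a,b},\qquad
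(R\varphi)_{a,b}=\sum_{b'\le a,\ b'\ne b}\rho_b\,\E_{Q_a}[\varphi_{a,b'}\mid x_b].
\]
Note that $\sigma\iota=1$. Finally, put
\[
B=(\iota\sigma-1)R,\qquad \Delta(u)=\sigma(1+uR)^{-1}\iota .
\]
The operator $B$ crosses a region $a'$ from $b'$ to some $b\neq b'$. It then enters a region $a\ge b$ with weight $c(a')-1[a=a']$. On a factor graph this weight forbids backtracking.

\begin{thm}\label{nb}
The fixed points of \eqref{nbrule} correspond bijectively to the critical points of $BT_\A$. At each of them the following hold.
\begin{enumerate}
\item The undamped Jacobian has the same nonzero eigenvalues as $B$, and $\Delta(1)$ is the Hessian of $BT_\A$ in linear coordinates.
\item \emph{(Ihara--Bass formula.)} $\det(1-uB)=\det(1+uR)\,\det\Delta(u)$.
\item The index is at most the number of eigenvalues of $B$ in $(1,\infty)$, counted with multiplicity.
\end{enumerate}
Consequently, for every damping, critical points of positive index are unstable, and stable fixed points are nondegenerate local minima.
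\end{thm}

\begin{proof}
A state with consistent beliefs is fixed. Conversely, at a fixed state every summand in \eqref{nbrule} vanishes, by Lemma~\ref{direct}. Hence $\ln q_{a|b}-\ln q_b\in V_{<b}$ for all $a\ge b$. By induction on $b$, the distributions $q_{a|b}$ and $q_b$ have the same marginals on all $b'<b$. So $\ln q_{a|b}-\ln q_b$ has the same mean under both. Their symmetrized relative entropy is then zero, and they are equal. As in Proposition~\ref{fixed}, the states with consistent beliefs are the critical points.

Give $C$ the inner product $\langle\cdot,\cdot\rangle$ that makes the copies of the $Z_b$ orthogonal and restricts to $\Cov_{Q_b}$ on each. Then $((1+R)\varphi)_{a,b}=\rho_b\,\E_{Q_a}[\varphi_a\mid x_b]$. So $1+R$ is the Gram operator of the covariances $\Cov_{Q_a}$. It is symmetric, positive definite and block diagonal in $a$. Since $\sigma$ is $\iota^*$ composed with multiplication by $c(a)$, the operator $\Delta(u)$ is symmetric for real $u$.

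A field $\varphi$ lies in $T$ exactly when $(1+R)\varphi=\iota\theta$ for some $\theta\in Z$. For such a field and any $\varphi'\in C$,
\[
\sum_ac(a)\Cov_{Q_a}(\varphi'_a,\varphi_a)=\langle\sigma\varphi',\theta\rangle .
\]
Taking $\varphi'=\varphi$ shows that the Hessian is $\langle\Delta(1)\theta,\theta\rangle$. Together with \eqref{pairing}, the same identity shows that $\zeta W=\ker\sigma$.

The brackets in \eqref{nbrule} vanish at a fixed point, so the variation of $\rho_b$ does not contribute to the Jacobian. The undamped Jacobian is therefore $1+(\iota\sigma-1)(1+R)$, restricted to $\ker\sigma$, where it equals $B$. The image of $B$ lies in $\ker\sigma$. This proves the first statement.

For the second, write $1-uB=(1+uR)-\iota\,\sigma uR$. Sylvester's determinant identity and $\sigma\iota=1$ give
\[
\frac{\det(1-uB)}{\det(1+uR)}=\det\bigl(1-\sigma\,uR(1+uR)^{-1}\iota\bigr)=\det\Delta(u).
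\]

For $u\in[0,1]$, the operator $1+uR$ is positive definite. So $\Delta(u)$ is an analytic path of symmetric operators from the identity to the Hessian. Its number of negative eigenvalues can change only at a zero $u_0$ of $\det\Delta$. It changes there by at most $\dim\ker\Delta(u_0)$, which is at most the order of the zero. By the second statement, this order is the multiplicity of $1/u_0$ as an eigenvalue of $B$. This proves the third statement. Finally, a degenerate Hessian gives $B$ the eigenvalue $1$, which rules out stability.
\end{proof}

\begin{rem}
If every $Q_a$ is a product measure, the spaces $Z_b$ with $b\le a$ are mutually orthogonal, so $R=0$ and $B=0$. Critical points with weak enough correlations are therefore stable for \eqref{nbrule} without damping. We do not claim that all local minima are stable, which already fails for Belief Propagation \cite{Heskes}.
\end{rem}

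\section{The main result: the critical points that Generalized Belief Propagation can select}

\begin{thm}\label{main}
Consider any model on a finite poset of regions $\A$, and let $Q$ be a nondegenerate critical point of $BT_\A$.
\begin{enumerate}
\item If the index of $Q$ is odd, then $Q$ is unstable for GBP with every damping. So is its continuation $Q^{(N)}$, for every feedback and all large $N$.
\item If the index of $Q$ is even, let $\mathcal Q$ be any finite set of other nondegenerate critical points. There is a feedback such that, for all large $N$ and every damping $\varepsilon\in(0,1]$, the parent-to-child rule on $\A_N$ is stable at $Q^{(N)}$ and unstable at the continuation of every point of $\mathcal Q$.
\end{enumerate}
In both cases the free energy of $\A_N$, minimized over the new marginals, converges to $BT_\A$ up to constants, with all derivatives on compact sets. Each continuation has the index of the point that it continues.
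\end{thm}

\begin{proof}
The last two assertions are Proposition~\ref{energy} and the paragraph that follows it. The first statement then follows from Proposition~\ref{parity}, applied to $\A$ and to $\A_N$. For the second, take the feedback of Proposition~\ref{design} and apply Proposition~\ref{spectrum} to $Q$ and to each point of $\mathcal Q$.
\end{proof}

When $\A$ is a factor graph, we control all the fixed points of the enlarged model.

\begin{cor}\label{only}
Let $\A$ be a factor graph whose critical points are all nondegenerate, and let $Q$ be one of even index. There is a feedback such that, for large $N$ and every damping:
\begin{enumerate}
\item the chains of $\A_N$ have length at most $2$, the point $Q^{(N)}$ is stable for the parent-to-child rule, and every other fixed point is unstable;
\item if the index of $Q$ is positive, the corresponding critical point of the deformation retract $\A_N^0$ is unstable.
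\end{enumerate}
For every $k\ge1$ there is a cluster variation model with binary variables whose only stable fixed point is a saddle of index $2k$.
\end{cor}

\begin{proof}
At a fixed point on a factor graph, the oscillation of each log-message is bounded in terms of the oscillations of the log-factors; see the proof of \cite[Proposition 1]{SPB}. So the critical points of $BT_\A$ lie in a compact subset of $\LL(\A)^\circ$, and there are finitely many. Apply Theorem~\ref{main} with $\mathcal Q$ the set of all those other than $Q$.

A fixed point of $\A_N$ restricts to a fixed point of $\A$ in which the factors are multiplied by the incoming wire messages. There are $O(N)$ such messages, each of the form $1+O(1/N)$. These restrictions therefore stay in a compact set that does not depend on $N$. By Proposition~\ref{energy}, the continuations are the only critical points for large $N$. This proves the first statement.

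If $Q$ has positive index, Theorem~\ref{nb} gives Belief Propagation on $\A$ a real eigenvalue $z>1$. Its eigenvector solves \eqref{limit} with $K_Q=0$ and $u=1/z$. The second statement now follows from Proposition~\ref{spectrum}.

For the last assertion, take the complete graph on four spins, with $\psi_{ij}=1+t\,x_ix_j$ and $\frac12<t<1$. The beliefs $Q_{ij}=\psi_{ij}/4$ form a critical point. There $\Delta(1)$ is the identity on the edge components. On the vertex components it equals $(1+2t^2-t\,\mathrm{Adj})/(1-t^2)$, where the adjacency matrix has eigenvalues $3,-1,-1,-1$. So this point is nondegenerate of index $1$, and $2k$ disjoint copies give index $2k$. Changing the factors adds an arbitrary linear function to the free energy. By Sard's theorem, a small generic change makes all critical points nondegenerate, and the saddle persists.
\end{proof}

In the posets of Corollary~\ref{only}, any two regions are joined by at most one chain of covering pairs. No other message then appears in the denominator of an update, and \eqref{gbp} is exactly the parent-to-child update of \cite{YFW}, run in parallel. Heskes's theorem also fails for the damped all-pairs rule.

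\begin{prop}
For every $\varepsilon\in(0,1)$ there is a binary model in which the all-pairs rule with damping $\varepsilon$ has a stable fixed point of index $2$. Its poset has chains of length at most $2$ and deformation retracts onto the poset of a graph.
\end{prop}

\begin{proof}
Start from two isolated spins $x_1,x_2$ with factors $1$, and let $Q$ be uniform. Then $C=\R^2$, $\zeta=1$ and $W=0$. For $i=1,2$, attach $N$ plain wires with data $(\{i\},\{i\},x_i,x_i,2)$. Attach also a feedback, omitting the regions $\{y_2,s,s'\}$. Each $\{y_2,s\}$ is now a linear point with counting number $0$, and deleting these points leaves the poset of a graph. By \eqref{onewire}, $F_N$ converges to $BT_\A-\E[x_1]^2-\E[x_2]^2$. This function has a critical point at $Q$ with Hessian $-\mathrm{Id}$, which continues to a critical point of index $2$.

The only arrows that are not covering pairs are the arrows $e\to j$ in the slow wires, where $e=\{y_1,y_2,s\}$ and $j=\{y_2\}$. Let $b=\{y_2,s\}$. Let $X$ be the log-message that a plain wire would send from $e$ to $j$ at the next update. The messages $e\to b$, $e\to j$ and $b\to j$ enter the state only through
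\[
U=M_{e\to j}+M_{b\to j},\qquad U'=M_{e\to j}+M_{e\to b},
\]
and the rest of the wire receives $U$. The undamped rule \eqref{gbp} reads
\[
(U,U')\longleftarrow(X-U+U',\ 2X-U).
\]
For an eigenvalue $1/u$ with $1+u+u^2\ne0$, this gives $\dot U=\gamma(u)\dot X$, where
\[
\gamma(u)=\frac{u(1+2u)}{1+u+u^2},\qquad u-\gamma(u)=-\frac{u^2(1-u)}{1+u+u^2}.
\]
So the eigenvalue equations in the proof of Proposition~\ref{spectrum} hold with $u^r\gamma(u)$ in place of $u^\ell$ for slow wires. Their limit is
\[
\Bigl(1-2u^3-\frac{K(u)}{1+u+u^2}\Bigr)\varphi=0,
\]
and by the choice of the feedback, $K$ can be any real $2\times2$ matrix polynomial divisible by $u^4(1-u)$.

Apply Lemma~\ref{interp} with $k=4$ to $G=(1+u+u^2)(1-2u^3)\,\mathrm{Id}$, whose determinants at $0$ and $1$ are $1$ and $9$. Take $K=G-P$. The limit system becomes $P(u)\varphi=0$.

The damped eigenvalue $1-\varepsilon+\varepsilon/u$ has modulus at least $1$ only if $u$ lies in the compact set $\Omega=\{u:|(1-\varepsilon)u+\varepsilon|\ge|u|\}$. This set lies in the closed unit disc and meets the unit circle only at $1$, so it avoids the poles of $\gamma$. The limit system has no nonzero solution on $\Omega$, and the coefficients converge uniformly there. As in Proposition~\ref{spectrum}, the fixed point is stable for large $N$.
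\end{proof}

\begin{thebibliography}{99}

\bibitem{GM} G.~F.~V. Glonek and P.~McCullagh. Multivariate logistic models. \emph{J. Roy. Statist. Soc. Ser. B}, 57:533--546, 1995.

\bibitem{Heskes} T.~Heskes. Stable fixed points of loopy belief propagation are local minima of the Bethe free energy. In \emph{Advances in Neural Information Processing Systems 15}, pages 359--366, 2002.

\bibitem{HAK} T.~Heskes, K.~Albers, and H.~Kappen. Approximate inference and constrained optimization. In \emph{Uncertainty in Artificial Intelligence}, 2003. arXiv:1212.2480.

\bibitem{PeltrePhD} O.~Peltre. \emph{Message-Passing Algorithms and Homology}. PhD thesis, 2020. arXiv:2009.11631.

\bibitem{Peltre} O.~Peltre. Local max-entropy and free energy principles, belief diffusions and their singularities. arXiv:2310.02946, 2023.

\bibitem{Pyragas} K.~Pyragas. Continuous control of chaos by self-controlling feedback. \emph{Phys. Lett. A}, 170:421--428, 1992.

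\bibitem{SH} A.~Schmidhuber and M.~B. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672, 2026.

\bibitem{SPB} G.~Sergeant-Perthuis and L.~Boitel. Minima and critical points of the Bethe free energy are invariant under deformation retractions of factor graphs. arXiv preprint, October 2025.

\bibitem{Stong} R.~E. Stong. Finite topological spaces. \emph{Trans. Amer. Math. Soc.}, 123:325--340, 1966.

\bibitem{Ushio} T.~Ushio. Limitation of delayed feedback control in nonlinear discrete-time systems. \emph{IEEE Trans. Circuits Syst. I}, 43:815--816, 1996.

\bibitem{WJ} M.~J. Wainwright and M.~I. Jordan. Graphical models, exponential families, and variational inference. \emph{Found. Trends Mach. Learn.}, 1:1--305, 2008.

\bibitem{WF09} Y.~Watanabe and K.~Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In \emph{Advances in Neural Information Processing Systems 22}, 2009.

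\bibitem{WF11} Y.~Watanabe and K.~Fukumizu. Loopy belief propagation, Bethe free energy and graph zeta function. arXiv:1103.0605, 2011.

\bibitem{YFW} J.~S. Yedidia, W.~T. Freeman, and Y.~Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. \emph{IEEE Trans. Inform. Theory}, 51:2282--2312, 2005.

\bibitem{YBL} D.~C. Youla, J.~J. Bongiorno, and C.~N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. \emph{Automatica}, 10:159--173, 1974.

\bibitem{Yuille} A.~L. Yuille. CCCP algorithms to minimize the Bethe and Kikuchi free energies: convergent alternatives to belief propagation. \emph{Neural Comput.}, 14:1691--1722, 2002.

\end{thebibliography}

\end{document}
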